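# Harmonic Sampling Without Positivity: Universal Convergence Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic Sampling draws from a distribution on a compact manifold by reversing the heat flow of its truncated eigenfunction expansion. Its guarantees require the truncation to be positive. For concentrated targets this fails, and the negative mass can grow without bound as harmonics are added. We ask whether the sampler nevertheless converges for every target, and show that the answer depends on the dimension. On every closed manifold of dimension at most ten, which includes $S^2$, $S^3$, $SU(2)$ and $SU(3)$, it converges in Wasserstein distance at a polynomial rate, uniformly over all probability measures. In dimensions up to three, the rate is optimal apart from logarithms. In every sufficiently large dimension $d$, we construct a target on $S^{d-3}\times\mathbb T^3$ for which convergence fails: the truncation error collects a fixed fraction of the samples and carries them a fixed distance. A smooth spectral cutoff, or the stochastic version of the sampler, restores convergence in all dimensions.

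## 1. Introduction

Many distributions in the physical sciences live on spheres and compact groups, where the heat equation can be solved in an explicit basis. Katsman & Gilbert (2026) use this to sample without training. They expand the target $\nu$ in Laplace-Beltrami eigenfunctions, keep finitely many terms, and run the probability flow of the heat equation backwards. They prove that the truncated vector field is accurate for smooth, strictly positive targets, once the truncation error is smaller than the minimum of the density.

The targets that most need a sampler are concentrated, and their truncations change sign. The vector field then has poles, and the truncation need not resemble a probability density. For a point mass on $S^d$ with $d\ge2$, the truncation at frequency $L$ has negative mass of order $L^{(d-1)/2}$. Sign changes already occur in the experiments of Katsman & Gilbert (see Section 5).

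The sampler is nonlinear, however, and it always returns a probability measure. It can therefore be viewed as a summation method for eigenfunction expansions. We ask the basic question about such a method: *does it recover every probability measure as the cutoff grows?*

Our contributions are the following:

(i) We prove that the answer is yes on every closed manifold of dimension $d\le10$, with a rate independent of the target (Theorem 1).

(ii) We prove that the answer is no in all sufficiently large dimensions, even with exact coefficients and exact integration (Theorem 2).

(iii) We show that two simple modifications attain the rate $\log L/L$ in every dimension (Theorem 3).

## 2. Related Work

**Heat Flows and Spectral Scores** The untruncated flow is the transport of Kim & Milman (2012), known in generative modelling as the probability flow ODE (Song et al., 2021). Truncated heat kernels are common in Riemannian diffusion models (De Bortoli et al., 2022). Xu & Ishikawa (2026) study a forward flow driven by a truncated expansion. They allow sign changes by clipping the velocity, and their Wasserstein bound uses a region where the truncation has small relative error, together with the mass that leaves it. Our results use neither clipping nor an accuracy assumption.

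**Flows of Signed Densities** The closest work is that of Liao et al. (2026). Under regularity assumptions, they show that rectified flow toward a signed density samples the restriction of that density to a reachable set. Our Lemma 1 is the heat flow version of their result, and we claim no novelty for its mechanism. Avoidance of zeros is also familiar from Bohmian mechanics (Berndl et al., 1995). The restriction property does not locate the reachable set, so it gives no error bound when the negative mass is large. Our theorems concern that regime.

**Recovery from Harmonic Coefficients** Positive summation kernels recover measures in Wasserstein distance (Catala et al., 2022; Borda & Cuenin, 2025). They do so by damping the coefficients, whereas Harmonic Sampling uses the coefficients unchanged. Our proof draws on the theory of Riesz means (Sogge, 1987).

**Failures of Deterministic Samplers** Adversarial perturbations of the score can defeat the probability flow ODE (Li et al., 2024; Zhou, 2026). In Theorem 2 we choose only the target, and the algorithm determines the score. The construction borrows two classical ideas: approximating evanescent waves by ordinary waves (Berry, 1994), and slow passage near a saddle-node bifurcation (Pomeau & Manneville, 1980).

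## 3. Background

### 3.1. Harmonic Analysis on Closed Manifolds

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, with volume measure $dx$ normalized to mass one. Let $h_n$ be an orthonormal eigenbasis, with $\Delta h_n=-\lambda_nh_n$. For a probability measure $\nu$ and $L\ge2$, set

$$P_L\nu=\sum_{\lambda_n\le L^2}\Big(\int h_n\,d\nu\Big)h_n,\qquad \rho_\tau=e^{\tau\Delta}P_L\nu .$$

We write $W_2$ for the quadratic Wasserstein distance and TV for total variation distance. Constants $c,C>0$ may depend on $\mathcal M$, but never on $\nu$ or $L$. We use three standard facts.

- **(F1)** For all $x$ and $k\ge0$, we have $\sum_{k\le\sqrt{\lambda_n}<k+1}h_n(x)^2\le C(1+k)^{d-1}$ (Hörmander, 1968).
- **(F2)** If $F$ is even and $\hat F$ is supported in $[-r,r]$, then the kernel of $F(\sqrt{-\Delta})$ vanishes at distances greater than $r$ (Cheeger et al., 1982).
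- **(F3)** The heat kernel has Gaussian upper bounds (Li & Yau, 1986). In particular, Brownian motion $B$ with generator $\Delta$ satisfies $\mathbb E\exp(c\operatorname{dist}(B_0,B_\tau)^2/\tau)\le C$.

Fix $T=(4d+8)L^{-2}\log L$. Summing (F1) gives

$$\|\rho_\tau\|_\infty\le CL^d\quad(\tau\ge0),\qquad \|\rho_\tau-e^{\tau\Delta}\nu\|_\infty\le CL^{-2}\quad(\tau\ge T).\tag{1}$$

### 3.2. Harmonic Sampling

The sampler starts from a uniform point at $\tau=\infty$ and solves

$$\frac{dx}{d\tau}=-\nabla\log\rho_\tau(x)\tag{2}$$

down to $\tau=0$. The substitution $t=e^{-\lambda_1\tau/2}$ makes the time interval finite. Theorem 1 of Katsman & Gilbert (2026) shows that $x(\tau_0)$ has density $\rho_{\tau_0}$ whenever this function is strictly positive, as it is for all large $\tau_0$. We denote the law of the output $x(0)$ by $\mu_L$.

## 4. Methodology: Sampling from a Signed Truncation

### 4.1. The Output Law

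We first check that the sampler is defined without positivity.

**Lemma 1 (Restricted Density).** *Almost surely, Eq. 2 has a solution down to $\tau=0$, and this solution stays in $\{\rho>0\}$. The density of $x(\tau)$ is $\rho_\tau\mathbf 1_{A_\tau}$ for an open set $A_\tau\subset\{\rho_\tau>0\}$. Consequently, for every probability density $g$,*

$$\mathrm{TV}(\operatorname{Law}x(\tau),g)\le\tfrac12\|\rho_\tau-g\|_1 .\tag{3}$$

*Proof.* See Appendix A.1.

In particular, $\mu_L\to\nu$ in total variation when $\nu$ has a square-integrable density. For general targets, the right side of Eq. 3 at $\tau=0$ can diverge.

### 4.2. Universal Convergence in Low Dimensions

**Theorem 1 (Universal Convergence).** *For every probability measure $\nu$ on $\mathcal M$ and every $L\ge2$,*

$$W_2(\mu_L,\nu)\le C\begin{cases}L^{-1}\log L,& d\le2,\\ L^{-1}(\log L)^{5/4},& d=3,\\ L^{-(11-d)/8}\log L,& d\ge4.\end{cases}$$

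*Hence Harmonic Sampling converges uniformly over all targets when $d\le10$.*

*Proof.* See Appendix A.3, which bounds the kinetic energy of the samples during the final time interval $[0,T]$.

For $d\le3$, the power of $L$ is optimal. By Carathéodory's theorem, some probability measure with at most $CL^d$ atoms has $P_L\nu=1$. Its output is uniform, and the uniform measure is at distance at least $c/L$ from any measure with that few atoms.

### 4.3. Failure in High Dimensions

Some restriction on the dimension is necessary. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Theorem 2 (Failure of Convergence).** *There is $d_0$ such that the following hold on $S^{d-3}\times\mathbb T^3$ for every $d\ge d_0$.*

*(a) There is a probability measure $\nu$ for which $\mu_L$ does not converge weakly to $\nu$.*

*(b) There is $c>0$ such that, for each sufficiently large $L$, some smooth and strictly positive density $\nu$ has $W_2(\mu_L,\nu)\ge c$.*

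*Proof.* See Appendix B.

Informally, we place a tiny mass near a pole of the sphere. Truncation turns it into a very large wave at the equator, where much of the target lies. High dimension provides enough amplification to prescribe the shape of this wave. We choose a shape that squeezes samples into thin tubes and then pushes them a unit distance along the tubes.

### 4.4. Two Remedies

**Theorem 3 (Convergence in Every Dimension).** *On every $\mathcal M$, each of the following samplers has output within $W_2$ distance $CL^{-1}\log L$ of every target $\nu$.*

*(a) Eq. 2 with $P_L$ replaced by $\chi(-\Delta/L^2)$. Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and $C$ may depend on $\chi$.*

*(b) The reverse diffusion with generator $\Delta+2\nabla\log\rho_\tau\cdot\nabla$, using the sharp cutoff $P_L$. It is started from $\rho_{\tau_0}$ at any $\tau_0\ge T$ for which $\rho_{\tau_0}>0$.*

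*Proof.* See Appendix A.4.

For the target in Theorem 2(a), the deterministic and stochastic samplers thus use the same score, and only the stochastic one converges.

## 5. Comparison with Published Experiments

We ran no new experiments, but published ones exhibit the signed regime.

**On $S^2$.** A positive truncation containing the degree-one harmonics would reproduce the target mean exactly. Table 1 of Katsman & Gilbert (2026) reports mean alignment $0.795\pm0.007$ with nine harmonics, against the exact value $0.900$.

**On $SU(2)$.** Their third target is proportional to $e^{9\cos\theta}$, and has $m=\mathbb E\cos\theta\approx0.84$. Keeping two characters gives $\rho_0=1+4m\cos\theta$. The quantity $\int_0^\theta\rho_\tau\sin^2\theta'\,d\theta'$ is constant along trajectories, so $A_0$ is the cap $\theta<\theta_0$ on which $\rho_0$ has mass one. This gives $\theta_0\approx1.329$ and $\mathbb E_{\mu_L}[9\cos\theta]\approx5.43$. Their Table 3 reports $5.425\pm0.021$, against a target value of $7.543$.

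## 6. Conclusion and Future Work

Harmonic Sampling recovers every probability measure on the manifolds for which it was proposed, however negative the truncation becomes. This property fails in high dimensions, where a smooth cutoff or added noise repairs it.

**Future Work.** We have not located the critical dimension. Our $d_0$ is large and unoptimized, and the range $11\le d<d_0$ remains open. The target in Theorem 2(a) has a singular part, and we do not know whether a fixed integrable density can fail. All our results concern exact integration, so discretization near the zeros of $\rho$ needs separate study.

## Impact Statement

This is a theoretical study of when a sampling algorithm is reliable. We foresee no specific societal risks.

# Appendix

## A. Proofs of the Convergence Guarantees

### A.1. Proof of Lemma 1 (Restricted Density)

Fix $\tau_0$ with $\rho_{\tau_0}>0$. The positions at time $\tau_0$ whose trajectories remain in $\{\rho>0\}$ down to time $\tau$ form an open set. The flow maps this set diffeomorphically onto an open set $A_\tau$. Along a trajectory,

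$$\frac{d}{d\tau}\log\rho_\tau(x(\tau))=\frac{\Delta\rho}{\rho}-|\nabla\log\rho|^2=\Delta\log\rho .\tag{4}$$

The velocity has divergence $-\Delta\log\rho$, so the product of $\rho$ and the Jacobian of the flow is constant. The surviving trajectories therefore have sub-probability density $\rho_\tau\mathbf 1_{A_\tau}$.

It follows that the integral of $|\Delta\rho|/\rho$ over the lifetime of a trajectory in $[0,\tau_0]$ has expectation at most $\int_0^{\tau_0}\|\Delta\rho_\tau\|_1\,d\tau<\infty$. When this integral is finite, Eq. 4 bounds $\log\rho$ from below as $\tau$ decreases. The trajectory then stays in a compact subset of $\{\rho>0\}$ and extends to $\tau=0$.

Finally, the left side of Eq. 3 equals $\int(\rho_\tau\mathbf 1_{A_\tau}-g)_+$, which is at most $\int(\rho_\tau-g)_+=\frac12\|\rho_\tau-g\|_1$. □

### A.2. Riesz Means

Let $\Lambda_L$ equal $1$ for $d\le2$, $\log L$ for $d=3$, and $L^{(d-3)/2}$ for $d\ge4$. The next estimate is standard, and we include its proof for completeness.

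**Lemma 2 (Riesz Means).** *For $j=1,2$ and $\tau\ge0$, the function $\rho^{(j)}_\tau=(\Delta+L^2)^j\rho_\tau$ satisfies $\|\rho^{(j)}_\tau\|_1\le CL^{2j}\Lambda_L$.*

*Proof.* Put $F(\xi)=(1-\xi^2)_+^j$. The heat semigroup contracts $L^1$, so it suffices to bound the $L^1$ norm of the kernel of $F(\sqrt{-\Delta}/L)$ in one variable.

Choose an even Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Set $F_N=F*N\phi(N\cdot)$. This convolution reproduces polynomials, while $F$ is Lipschitz and is polynomial on each side of $\pm1$. Thus, for $N\ge1$,

$$|F-F_N|(\xi)\le CN^{-1}\big(1+N\big||\xi|-1\big|\big)^{-d}.$$

Take a dyadic $N_*\in[L,2L)$ and write

$$F=F_1+\sum_{N<N_*}(F_{2N}-F_N)+(F-F_{N_*}),$$

where the sum is over dyadic $N\ge1$. By (F1), the kernel of the piece at scale $N$ has $L^2$ norm at most $CN^{-3/2}L^{d/2}$. By (F2), its support has volume at most $C(N/L)^d$; this is trivially true for the last piece too. By Cauchy-Schwarz, its $L^1$ norm is at most $CN^{(d-3)/2}$. Summing proves the lemma. □

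### A.3. Proof of Theorem 1 (Universal Convergence)

By Eqs. 1 and 3, the law of $x(T)$ is within $CL^{-2}$ of $e^{T\Delta}\nu$ in total variation, and hence within $C/L$ in $W_2$. By (F3), $W_2(e^{T\Delta}\nu,\nu)\le C\sqrt T$. Applying Cauchy-Schwarz along each trajectory gives

$$W_2(\mu_L,\nu)\le C\sqrt T+\sqrt{T\mathcal E},\qquad \mathcal E=\mathbb E\int_0^T|\nabla\log\rho_\tau(x(\tau))|^2d\tau .\tag{5}$$

We integrate Eq. 4. By Eq. 1, $\log\rho_0\le C\log L$. By Lemma 1, $\mathbb E(-\log\rho_T(x(T)))_+\le1/e$. Hence

$$\mathcal E\le C\log L+\mathbb E\int_0^T\Big(\frac{\Delta\rho}{\rho}\Big)_+d\tau .\tag{6}$$

Let $V>0$ and $E=\{(x,\tau):0<V\rho<\rho^{(1)}\}$. Along trajectories we have $\Delta\rho/\rho\le\rho^{(1)}/\rho$, and this ratio is at most $V$ outside $E$. By Lemma 1, the last term of Eq. 6 is at most

$$VT+\int_0^T\!\!\int_{\mathcal M}\rho^{(1)}\mathbf 1_E\,dx\,d\tau .$$

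To bound the integral, fix $x$ and consider the Lipschitz function $m(\tau)=\min(V\rho,\rho^{(1)})_+$. On $E$ we have $(\partial_\tau+L^2)m=V\rho^{(1)}$. Outside $E$, the function $m$ equals $0$ or $\rho^{(1)}$, so $(\partial_\tau+L^2)m$ equals $0$ or $\rho^{(2)}$ almost everywhere. Therefore

$$V\rho^{(1)}\mathbf 1_E\le(\partial_\tau+L^2)m+|\rho^{(2)}|\quad\text{a.e.}$$

Since $0\le m\le|\rho^{(1)}|$, integration and Lemma 2 yield

$$V\int_0^T\!\!\int_{\mathcal M}\rho^{(1)}\mathbf 1_E\,dx\,d\tau\le CL^2\Lambda_L(1+L^2T).$$

The choice $V=L^2\sqrt{\Lambda_L}$ gives $\mathcal E\le C\sqrt{\Lambda_L}\log L$. By Eq. 5, $W_2(\mu_L,\nu)\le C\Lambda_L^{1/4}L^{-1}\log L$, as claimed. □

### A.4. Proof of Theorem 3 (Convergence in Every Dimension)

(a) Lemma 1 and Eqs. 1, 5 and 6 remain valid. We apply the proof of Lemma 2 to $F(\xi)=\xi^2\chi(\xi^2)$. Smoothness gives $|F-F_N|\le CN^{-d}(1+|\xi|)^{-d}$, so the piece at scale $N$ has $L^1$ norm at most $CN^{-d/2}$. Thus $\|\Delta\rho_\tau\|_1\le CL^2$, and Eq. 6 gives $\mathcal E\le C\log L$.

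(b) We use Doob's transform. Let $\mathbb P$ be the law of stationary Brownian motion $(B_s)_{0\le s\le\tau_0}$. The process $\rho_{\tau_0-s}(B_s)$, stopped at its first zero, is a nonnegative martingale of mean one. Weighting $\mathbb P$ by its terminal value defines a probability measure $\mathbb Q$ with $d\mathbb Q/d\mathbb P\le CL^d$. Under $\mathbb Q$, the path never meets a zero of $\rho$. By Girsanov's theorem it is the stated diffusion, which is unique because its coefficients are smooth on $\{\rho>0\}$.

Under $\mathbb Q$, the density of $B_{\tau_0-T}$ is at most $(\rho_T)_+$. This suffices for the proof of Eq. 3, so its law is again within $C\sqrt T$ of $\nu$. For $D=\operatorname{dist}(B_{\tau_0-T},B_{\tau_0})$, Jensen's inequality and (F3) give

$$\exp(c\,\mathbb E_{\mathbb Q}D^2/T)\le CL^d\,\mathbb E_{\mathbb P}\exp(cD^2/T)\le CL^d .$$

Hence $\mathbb E_{\mathbb Q}D^2\le CT\log L$, which completes the proof. □

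## B. Construction of the Counterexample

We work on $S^n\times\mathbb T^3$. All functions depend only on the latitude $\vartheta$ and on $w\in\mathbb T^3$, so Eq. 2 is a Euclidean gradient equation in $(\vartheta,w)$. For a large parameter $K$, put

$$\ell=\log K,\qquad \omega_0=\tfrac9{10},\qquad L^2=\omega_0K^2+K^{4/3},$$

$$\zeta=(\Theta,X,Y,Z)=K(\vartheta,w_1,w_2,w_3),\qquad r=(X,Y),\qquad s=K^2\tau .$$

We estimate functions on the window

$$\mathcal W=\{|\Theta|,|X|,|Y|\le\ell,\ \ |Z|\le2K,\ \ 0\le s\le\ell^{3/2}\}.$$

We write $[f]=|f|+|\nabla_\zeta f|$ and $\Gamma=s^{-2}e^{-|\zeta|^2/4s}$. Limits are taken as $K\to\infty$, and *negligible* means smaller than every power of $1/K$. The exponents $a,\beta,J$ below are chosen in that order and are independent of $n$. Multiplicative constants may depend on $n$ unless they are called absolute.

### B.1. The Model Wave

For $\omega$ near $\omega_0$ and $j=1,2,3$, let $\kappa_j(\omega)=\sqrt{j^2-\omega}$. Define analytic functions $c_j(\omega)$ by the Vandermonde system

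$$\sum c_j=1,\qquad \sum c_j\kappa_j=0,\qquad \sum c_j\kappa_j^2=-b,\qquad b=\sqrt{0.31}.$$

Define $u_0,u_1,u_2$ by the expansion

$$\Phi(r;\omega)=\sum_{j=1}^3c_je^{\kappa_jX}\cos jY=u_0+(\omega-\omega_0)u_1+(\omega-\omega_0)^2u_2+\cdots .$$

Since $\Delta_r\Phi=-\omega\Phi$, we have $(\Delta_r+\omega_0)u_i=-u_{i-1}$, where $u_{-1}=0$. Now set

$$\varepsilon=K^{-2},\qquad\eta=2\pi K^{-4},\qquad\sigma=s-2+Z/K,\qquad Q=\sigma^2+\varepsilon^2+\eta^2,$$

$$\psi=e^{-\omega_0s}\big(Qu_0+2(\varepsilon-\sigma)u_1+2u_2\big).\tag{7}$$

The operator $\partial_Z^2-\partial_s$ sends $Q$ to $2(\varepsilon-\sigma)$, and sends the latter to $2$. It follows that $\partial_s\psi=\Delta\psi$.

Near the origin, $\Phi=1-\frac b2X^2-\frac{\omega-b}2Y^2+O(|r|^3)$. Hence

$$u_0=1+O(|r|^2),\qquad u_1=-\tfrac12Y^2+O(|r|^3),\qquad u_2=O(|r|^3),\tag{8}$$

with the corresponding bounds on gradients.

At $\omega=\omega_0$ we have $\kappa_1=\sqrt{0.1}$, $\kappa_2=\sqrt{3.1}$ and $\kappa_1\kappa_2=b$. Therefore

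$$u_0=\frac{\kappa_2e^{\kappa_1X}\cos Y-\kappa_1e^{\kappa_2X}\cos2Y}{\kappa_2-\kappa_1},\qquad |u_i|+|\nabla u_i|\le C(1+|X|)^ie^{\kappa_1X}\ \ (X\le1).\tag{9}$$

With $q=e^{(\kappa_2-\kappa_1)X}$, the field $F=\nabla\log u_0$ is

$$F=(F_1,F_2)=\frac{\big(b(\cos Y-q\cos2Y),\ -(\kappa_2-4\kappa_1q\cos Y)\sin Y\big)}{\kappa_2\cos Y-\kappa_1q\cos2Y}.$$

Consider the half-strip $S=\{X\le\frac1{10},\ |Y|\le\frac1{10}\}$. There $q<1.16$, the denominator lies in $[1,2]$, and $\kappa_2-4\kappa_1q\cos Y>0.29$. Consequently, for an absolute $c>0$, the following hold on $S$.

- **(P1)** $u_0\ge ce^{\kappa_1X}$ and $YF_2\le-cY^2$.
- **(P2)** $F_1\ge c$ for $X\le-\frac1{20}$, and $F_1\le-c$ for $X\ge\frac1{20}$.
- **(P3)** $r\cdot F\le-c|r|^2$ for $|r|\le\frac1{10}$.

For (P3), use $0\le\cos Y-\cos2Y\le\frac32Y^2$. The numerator of $r\cdot F$ is then at most $-0.7X^2+0.09Y^2-0.28Y^2$.

### B.2. Transport by the Wave

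Given $a>0$, put $s_1=\ell^{3/2}$, $s_*=a\ell/\omega_0$ and $s_2=s_*+\sqrt\ell$. Note that $K^ae^{-\omega_0s}=e^{\omega_0(s_*-s)}$. Let

$$U=\{\zeta:\ |\zeta|_\infty\le\sqrt\ell,\ \ X\le0,\ \ \operatorname{dist}(Y,2\pi\mathbb Z)\le\tfrac1{20}\}.$$

**Lemma 3 (Transport).** *There is an absolute constant $a$ with the following property. Let $R=K^a\psi+G$ be smooth on $\mathcal W$, with $[G]=O(1)$ throughout and $[G-\Gamma]=O(1/K)$ for $s\ge2\ell$. For large $K$, every solution of $d\zeta/ds=-\nabla\log R$ with $\zeta(s_1)\in\sqrt{s_1/s_2}\,U$ extends down to $s=0$. Moreover, $Z(0)/K\to1$ uniformly over these solutions.*

*Proof.* Assume $a\ge400$, and let a prime denote $-d/ds$. In each stage we impose bounds on the trajectory and then improve them, so they hold throughout that stage by continuity.

*Stage 1: Gaussian flow, $s_2\le s\le s_1$.* Suppose $|\zeta|_\infty\le2\sqrt{\ell s/s_2}$ and $X\le1$. Then $\Gamma\ge c\ell^{-3}$, while Eq. 9 gives $[K^a\psi]\le C\ell^3e^{-\omega_0\sqrt\ell}$. Thus $\zeta'=-\zeta/(2s)+O(e^{-\sqrt\ell/2})$, and

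$$\zeta(s)=\sqrt{s/s_1}\,\zeta(s_1)+o(1).$$

This improves the imposed bounds and places $\zeta(s_2)$ within $o(1)$ of $U$.

Let $\tilde Y$ be $Y$ minus the multiple of $2\pi$ nearest to $Y(s_2)$. By periodicity of the $u_i$, we may write $r=(X,\tilde Y)$ for the rest of the proof.

*Stage 2: capture, $s_*/2\le s\le s_2$.* Suppose $|\zeta|_\infty\le2\sqrt\ell$ and $r\in S$. Since $(1+|X|)/s=o(1)$, Eq. 9 and (P1) give

$$\psi=(1+o(1))e^{-\omega_0s}Qu_0>0,\qquad\nabla_r\log\psi=F+o(1),\qquad\partial_Z\log\psi=O(1/K).$$

Also $0<G\le1$ and $\nabla\log G=-\zeta/(2s)+O(\ell^2/K)$. With $\theta=K^a\psi/R\in(0,1)$, the equation becomes

$$\zeta'=\theta\,\nabla\log\psi+(1-\theta)\nabla\log G .\tag{10}$$

For $s\le s_*-\sqrt\ell$, we have $K^a\psi\ge e^{(\omega_0-2\kappa_1)\sqrt\ell}\ge e^{\sqrt\ell/4}$, so $1-\theta\le e^{-\sqrt\ell/4}$. The remaining time interval has length $2\sqrt\ell$. Each coordinate of the last term of Eq. 10 therefore has absolute integral at most $2\omega_0/a+o(1)<\frac1{100}$ over this stage.

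By (P1) and (P2), the first term decreases $|\tilde Y|$ when $|\tilde Y|\ge\frac1{20}$, and decreases $|X|$ when $|X|\ge\frac1{20}$. Hence $|\tilde Y|\le0.06+o(1)$ and $-\sqrt\ell-1\le X\le0.06$, while $\Theta$ and $Z$ change by less than $1$. This improves the imposed bounds.

Once $s\le s_*-\sqrt\ell$, we have $X'\ge c/2$ whenever $X\le-\frac1{20}$. Thus $X$ reaches $-\frac1{20}$ within further time $O(\sqrt\ell)$, and cannot fall below it again. At $s=s_*/2$ we obtain $|r|<0.09$.

*Stage 3: compression, $s_3\le s\le s_*/2$.* Here $s_3\ge10$ is a large absolute constant. Suppose $|r|\le\frac1{10}$ and $|\Theta|,|Z|\le\ell$. Eq. 8 gives $\nabla_r\log\psi=F+O(|r|/s)$ with an absolute implied constant, and $\partial_Z\log\psi=O(1/K)$. Also $K^a\psi\ge K^{a/2}$. For $s_3$ large enough, (P3) yields

$$|r|'\le-c_*|r|+O(K^{-a/2})$$

with an absolute $c_*>0$. The coordinates $\Theta$ and $Z$ change by $o(1)$. We now fix $a$ so that also $c_*a>200$. Then $|r(s_3)|\le K^{-100}$ and $Z(s_3)=O(\sqrt\ell)$.

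*Stage 4: displacement, $0\le s\le s_3$.* Suppose $|r|\le K^{-20}$, $|Z|\le2K$ and $|\Theta|\le\ell$. Then $\sigma$ is bounded and $Q\ge K^{-4}$. By Eq. 8,

$$e^{\omega_0s}\psi=Q+O(K^{-40}),\qquad e^{\omega_0s}\partial_Z\psi=2\sigma/K+O(K^{-41}).$$

The term $G$ changes the velocity by $O(K^{8-a})$. Using Eq. 8 also for $\nabla_r\psi$, we obtain $\Theta'=o(1)$ and

$$Z'=\frac{2\sigma}{KQ}+O(K^{-30}),\qquad |r|'\le\Big(C+\frac{3|\sigma-\varepsilon|}{Q}\Big)|r|+K^{-100}.\tag{11}$$

Put $H=Q-2\varepsilon\sigma=(\sigma-\varepsilon)^2+\eta^2$. Then $H/Q\ge cK^{-4}$, so

$$\sigma'=-1+Z'/K=-(1+O(K^{-20}))\,H/Q .\tag{12}$$

In particular $\sigma$ is monotone, and we may use it as the variable of integration. This gives

$$\int\frac{|\sigma-\varepsilon|}{Q}\,ds\le(1+o(1))\int_{|\sigma|\le C}\frac{|\sigma-\varepsilon|}{H}\,d\sigma\le9\ell .$$

Grönwall's inequality in Eq. 11 now yields $|r|\le CK^{-73}$.

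Next we integrate Eq. 12, using $Q/H=1+2\varepsilon\sigma/H$ and $Z/K=\sigma-s+2$. We find

$$\frac{Z(s)}K=\int_{\sigma(s)}^{\sigma(s_3)}\frac{2\varepsilon\sigma}{H}\,d\sigma+o(1)=\frac12-\frac1\pi\arctan\frac{\sigma(s)-\varepsilon}{\eta}+o(1).$$

In the last step, the term $2\varepsilon(\sigma-\varepsilon)/H$ contributes $O(\varepsilon\ell)$, and $2\varepsilon^2/\eta=1/\pi$. Thus $|Z|\le(1+o(1))K$, and all the imposed bounds are improved.

At $s=0$ we have $\sigma=-2+Z/K\le-1+o(1)$. The same formula then gives $Z(0)/K=1+o(1)$. □

### B.3. Amplification by Truncation

We identify zonal functions and measures on $S^n$ with functions and measures of $t=\sin\vartheta$. Volume is proportional to $(1-t^2)^\alpha dt$, where $\alpha=n/2-1$. The zonal harmonics of degree at most $m$ span the polynomials of degree at most $m$.

We use Darboux's formula for Jacobi polynomials (Szegő, 1975, Theorem 8.21.8). For fixed $A,B$, it states that

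$$P_N^{(A,B)}(\cos\phi)=N^{-1/2}k(\phi)\cos\Big(\big(N+\tfrac{A+B+1}2\big)\phi-\tfrac{(2A+1)\pi}4\Big)+O(N^{-3/2})$$

locally uniformly on $(0,\pi)$, where $k$ is positive and continuous. The identity $\frac d{dt}P_N^{(A,B)}=\frac{N+A+B+1}2P_{N-1}^{(A+1,B+1)}$ then shows that the $i$th derivative is $O(N^{i-1/2})$ on $|t|\le\frac12$.

**Lemma 4 (Amplification).** *Fix an integer $J\ge2$. For large $m$, there is a signed zonal measure $g_m$ supported in $\{t\ge\frac12\}$, with total variation norm at most $Cm^{13J-n/2}$, whose projection $p_m$ onto degrees at most $m$ satisfies*

$$|p_m-1|+\Big|\frac{dp_m}{dt}\Big|\le Cm\,(m|t|)^{J-1}\qquad(|t|\le1/m).$$

*Proof.* Choose the even $N\in\{m-J-1,m-J\}$, and let $P=P_N^{(\alpha+4J,\alpha)}$. Darboux's formula gives $|P(0)|\ge cm^{-1/2}$. Hence each derivative of $y\mapsto P(y/m)/P(0)$ is bounded on $|y|\le1$, uniformly in $m$.

Let $v$ be the Taylor polynomial of $1/P$ at $0$ of degree $J-1$, and put $p_m=vP$. Then $p_m$ has degree at most $m$ and satisfies the displayed estimate. The coefficients of $v$ are $O(m^J)$.

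Let $f$ be a polynomial of degree at most $m$ with $|f|\le1$ on $[\frac12,1]$. Write

$$vf=\sum_{i<4J}e_i(1-t)^i+(1-t)^{4J}f_1 .$$

Markov's inequality gives $|f^{(i)}(1)|\le Cm^{2i}$, so $|e_i|\le Cm^{9J}$. Since $\deg f_1<N$, the last term is orthogonal to $P$ with respect to $(1-t^2)^\alpha dt$. For $i<4J$, Rodrigues' formula and $N$ integrations by parts give

$$\int_{-1}^1(1-t)^iP\,(1-t^2)^\alpha dt=2^{2\alpha+i+1}\binom{N+4J-i-1}{N}\mathrm B(\alpha+i+1,\alpha+N+1)=O(m^{4J-n/2}),$$

where $\mathrm B$ is the beta function.

The functional $f\mapsto\int_{S^n}p_mf$ therefore has norm at most $Cm^{13J-n/2}$ for the supremum norm on $[\frac12,1]$. The Hahn-Banach and Riesz theorems represent it by the required measure. □

### B.4. Realizing the Wave by a Small Positive Mass

**Lemma 5 (Realization).** *For all sufficiently large $n$, and then all large $K$, there is a smooth $\varphi_K\ge0$ on $S^n\times\mathbb T^3$ such that*

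$$\int\varphi_K\le1/K,\qquad [K^{-4}e^{\tau\Delta}P_L\varphi_K-K^a\psi]\le1/K\ \text{ on }\mathcal W .$$

*Proof.* Set $\tau_*=K^{-7/4}$. We use the following *locality* property on $\mathbb R^3$ and on $S^n$. Suppose $|f|+|\nabla f|$ is at most $\delta$ within distance $K^{-5/6}$ of a point, and is everywhere bounded by a polynomial in $K$ and the distance to that point. Then for $\tau\le2\tau_*$, the value of $|e^{\tau\Delta}f|+|\nabla e^{\tau\Delta}f|$ at that point is at most $\delta$ plus a negligible term. This follows from Gaussian tails and from the inequality $|\nabla e^{\tau\Delta}f|\le e^{\tau\Delta}|\nabla f|$, valid under nonnegative Ricci curvature.

*Step 1: real frequencies.* For $\omega$ in a small complex disc about $\omega_0$, the generating function of the Bessel functions $\mathsf J_m$ gives

$$e^{\kappa_j(\omega)X}\cos jY=\sum_{m\in\mathbb Z}\Big(\frac{j+\kappa_j(\omega)}{\sqrt\omega}\Big)^m\mathsf J_m(\sqrt\omega|r|)\cos(m\arg r).$$

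We have $|\mathsf J_m(z)|\le(|z|/2)^{|m|}e^{|z|}/|m|!$. Keeping only $|m|\le C_a\ell$, with $C_a$ large, therefore changes $\Phi$ and its gradient by $O(K^{-a-3})$ on $|r|\le2\ell$. By Cauchy's estimates in $\omega$, the same holds for the resulting Taylor coefficients $\tilde u_0,\tilde u_1,\tilde u_2$.

Define $\tilde\psi$ by Eq. 7 with these coefficients. It still solves the heat equation, and $[\tilde\psi-\psi]=O(K^{-a-2})$ on $\mathcal W$. Bessel's integral writes each retained term as an average of plane waves of frequency $\sqrt\omega$. Thus each $\tilde u_i$ has Fourier transform supported on the circle of radius $\sqrt{\omega_0}$. It also satisfies $|\tilde u_i|+|\nabla\tilde u_i|\le K^{\beta_0}(1+|r|)^2$, where $\beta_0$ depends only on $a$.

*Step 2: periodization.* At $s=0$, we can write $\tilde\psi=\sum_{i=0}^2w_3^i\,v_i(Kw_1,Kw_2)$, where the $v_i$ are combinations of $\tilde u_0,\tilde u_1,\tilde u_2$ with bounded coefficients. Take a real Schwartz function $\chi$ on $\mathbb R^2$ with compactly supported Fourier transform, such that $\chi-1$ vanishes at $0$ to order at least $4(a+\beta_0+6)$.

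Multiply each $v_i(Kw_1,Kw_2)$ by $\chi(K^{1/4}w_1,K^{1/4}w_2)$, and sum over translations by $2\pi\mathbb Z^2$. Replace $w_3^i$ by the Fourier sum of degree $\lfloor\sqrt K\rfloor$ of a fixed smooth periodic function that equals $w_3^i$ on $[-3,3]$. This produces a real trigonometric polynomial $\Psi=\sum_k\Psi_ke^{ik\cdot w}$ whose frequencies and coefficients satisfy

$$|k|^2=\omega_0K^2+O(K^{5/4}),\qquad\sum_k|\Psi_k|\le K^\beta,$$

where $\beta$ depends only on $a$.

On the set $|w_1|,|w_2|\le K^{-1/2}$, $|w_3|\le3$, the function $\Psi$ differs from $\tilde\psi|_{s=0}$ by $O(K^{-a-2})$ in $C^1$. Since $\tilde\psi$ has polynomial growth, it is the heat flow of its initial value. Locality therefore gives

$$[e^{\tau\Delta}\Psi-\psi]=O(K^{-a-2})\quad\text{on }\mathcal W.\tag{13}$$

*Step 3: amplification.* For each frequency $k$ of $\Psi$, let $m_k$ be the largest $m$ with $m(m+n-1)+|k|^2\le L^2$. Then $m_k=(1+o(1))K^{2/3}$. Apply Lemma 4 with $J\ge6(a+\beta+3)$, and define

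$$\varphi_K=K^{a+4}\sum_k\Big(\Psi_ke^{ik\cdot w}\,e^{\tau_*\Delta}g_{m_k}+|\Psi_k|\,e^{\tau_*\Delta}|g_{m_k}|\Big).$$

This function is smooth, real and nonnegative. Its integral is at most $CK^{a+4+\beta+9J-n/3}$, which is below $1/K$ for large $n$ and $K$. This is the only place where high dimension is used.

The terms containing $|g_{m_k}|$ contribute negligibly to $e^{\tau\Delta}P_L\varphi_K$ and its gradient on $\mathcal W$. Indeed, their part above the cutoff is negligible because $L^2\tau_*\ge cK^{1/4}$. Their untruncated heat flow is negligible near the equator by the Gaussian bounds, because $g_{m_k}$ is supported in $\{t\ge\frac12\}$.

The other terms contribute exactly

$$K^{a+4}\sum_k\Psi_ke^{ik\cdot w-|k|^2\tau}\,e^{(\tau+\tau_*)\Delta}p_{m_k}.$$

By Lemma 4 and locality, $[e^{(\tau+\tau_*)\Delta}p_{m_k}-1]=O(K^{1-J/6})=O(K^{-a-\beta-2})$ on $\mathcal W$. Eq. 13 completes the proof. □

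### B.5. The Background Measure

Let $\nu_0$ be the product of the uniform probability measure on the equator of $S^n$ with the point mass at $w=0$.

**Lemma 6 (Background).** *There is $\gamma=\gamma(n)>0$ such that $G_0=\gamma^{-1}K^{-4}e^{\tau\Delta}P_L\nu_0$ satisfies $[G_0]=O(1)$ on $\mathcal W$, and $[G_0-\Gamma]=O(1/K)$ on the part of $\mathcal W$ where $s\ge2\ell$. The second estimate also holds with $P_L$ omitted.*

*Proof.* Let $z_m$ be the orthonormal zonal harmonics. Then

$$e^{\tau\Delta}\nu_0=\sum_{m,k}e^{-(m(m+n-1)+|k|^2)\tau}z_m(0)z_m(t)e^{ik\cdot w}.$$

Darboux's formula gives $|z_m|\le C$ and $|dz_m/dt|\le Cm$ on $|t|\le\frac12$. The cutoff retains $O(K^4)$ terms, which proves the first estimate. For $s\ge2\ell$, the omitted terms change $G_0$ and its $\zeta$-gradient by $O(e^{-\omega_0s})=O(1/K)$.

The untruncated function is a product. Its torus factor is a Euclidean Gaussian, up to a negligible error. For the sphere factor, let $f$ be $\tau^{-1/2}e^{-\vartheta^2/4\tau}$, cut off away from the poles and normalized to have the equatorial measure as its initial value. On zonal functions, $\Delta=\partial_\vartheta^2-(n-1)\tan\vartheta\,\partial_\vartheta$, so $(\partial_\tau-\Delta)f=O(\tau^{-1/2})$.

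We apply Duhamel's formula together with $\|\nabla e^{\tau\Delta}\|_{L^\infty\to L^\infty}\le C\tau^{-1/2}$. The sphere factor then differs from $f$ by $O(\sqrt\tau)$, with gradient error $O(1)$. Rescaling proves the second estimate. □

### B.6. Proof of Theorem 2 (Failure of Convergence)

Take $n=d-3$ large enough for Lemma 5.

(a) For a sequence with $K_1$ large and $K_{j+1}\ge2K_j$, define

$$\nu=\tfrac12\nu_0+\Big(c_0+\tfrac\gamma2\sum_j\varphi_{K_j}\Big)dx,$$

where $c_0\in(0,\frac12)$ makes the total mass one. Let $L_j$ be the cutoff associated with $K_j$.

We choose the sequence inductively. The constant $c_0$ and the terms with index below $j$ form a smooth function. By Sobolev embedding, its images under $e^{\tau\Delta}P_L$ have a $C^1$ bound depending only on $K_1,\dots,K_{j-1}$. We take $K_j$ larger than this bound. The terms with index above $j$ have total mass at most $\gamma/K_{j+1}$. Since $P_{L_j}$ has finite rank, we can take $K_{j+1}$ so large that their image under $e^{\tau\Delta}P_{L_j}$ has $C^1$ norm at most $1$ for all $\tau\ge0$.

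At $K=K_j$, Lemmas 5 and 6 now show that $R=2\gamma^{-1}K^{-4}\rho$ satisfies the hypotheses of Lemma 3.

The time $\tau_1=s_1/K^2$ exceeds $T$. By Eqs. 1 and 3, the law of $x(\tau_1)$ is within $o(1)$ in total variation of $e^{\tau_1\Delta}\nu$, which dominates $\frac12e^{\tau_1\Delta}\nu_0$. By Lemma 6 and scaling, the event $\zeta(s_1)\in\sqrt{s_1/s_2}\,U$ has probability at least

$$c\int_U\Gamma(\zeta,s_2)\,d\zeta-o(1).$$

This is bounded below by some $p>0$, since $U$ has volume of order $\ell^2$ and $\Gamma(\cdot,s_2)\ge c\ell^{-2}$ on $U$. Lemma 3 therefore gives

$$\liminf_{j\to\infty}\mu_{L_j}\{|w_3-1|\le\delta\}\ge p\qquad\text{for every }\delta>0.\tag{14}$$

Weak convergence to $\nu$ would force $\nu\{w_3=1\}\ge p$. But $\nu_0$ lives on $\{w_3=0\}$ and the rest of $\nu$ has a density, so $\nu\{w_3=1\}=0$.

(b) Given a large $L$, let $K$ be the associated parameter, and take

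$$\nu=\tfrac12e^{\epsilon\Delta}\nu_0+c_0+\tfrac\gamma2\varphi_K ,$$

with $c_0$ again chosen to make the mass one. This density is smooth and strictly positive. For $\epsilon=\epsilon(L)>0$ small enough, the preceding argument applies and gives Eq. 14 as $L\to\infty$.

Consider the $1$-Lipschitz function $(p/2-|w_3-1|)_+$. Its integral is at least $p^2/2-o(1)$ under $\mu_L$, and at most $p^2/(8\pi)+o(1)$ under $\nu$. Hence $W_2(\mu_L,\nu)\ge p^2/4$ for all large $L$. □
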